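# A Short Convergence Proof for a Nonsmooth Trust Region Algorithm With Radius Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou, Zhang and Sun studied a trust region algorithm for locally Lipschitzian functions in which every successful step restores the radius to at least a fixed positive value. Under the assumptions of Qi and Sun on the iteration function, and with bounded model matrices, every accumulation point of the iterates is critical. We give a short, self-contained proof of this theorem. It examines one iteration, the last one at a suitable point whose radius is at least a given threshold, and needs no distinction of cases.

**Keywords** Nonsmooth optimization; trust region algorithm; global convergence; critical point.

## 1 Introduction

We are concerned with the problem

$$(P)\qquad \min_{x\in R^n} f(x), \tag{1.1}$$

for a locally Lipschitzian objective $f:R^n\to R$.

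Qi and Sun [2] introduced a trust region method for (P) based on an abstract iteration function. Zhou, Zhang and Sun [1] combined it with a radius rule taken from Jiang, Fukushima, Qi and Sun [3], and showed that all accumulation points are critical [1, Theorem 3.5]. A minimum starting radius appears earlier in Friedlander, Martínez and Santos [4]. Martínez and Moretti [5] treated linear constraints under the assumptions of Qi and Sun.

The proof in [1] imports two lemmas from [2], on the criticality measure and on the Cauchy decrease. It then bounds the radii away from zero along subsequences with a noncritical limit, shows that infinitely many iterations succeed, and sums the decreases. The closest later analysis we know is that of Christof, De los Reyes and Meyer [6, Proposition 2.11 and Theorem 2.13], for a two-model method with the same radius rule. It uses a Cauchy decrease condition and a separate result on vanishing radii, and it treats finitely and infinitely many successes separately. The last distinction also appears in the recent smooth analysis [7, Theorem 3.2].

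This paper proves the theorem of [1] without these stages. Given a small $t$, take an iterate near a noncritical accumulation point whose value is within $t^2$ of the limiting value. Consider the last iteration at this iterate with radius at least $t$. Its model predicts a decrease of at least a constant times $t$, while only $t^2$ is available, so the step is rejected. Because this iteration is the last, its radius is $O(t)$. The model error is then at most $o(t)$, which is too small to cause a rejection.

The estimates involved are standard, and are the ones underlying [1, 2]. It is also familiar from backtracking [8], and from methods that reset the radius [9], that a geometrically reduced parameter cannot jump over a sufficiently wide interval. Our contribution is the choice of iteration, which ties that interval to the remaining decrease of $f$.

We recall the method of [1]. Norms are Euclidean. Fix $x_0\in R^n$, radii $\Delta_0,\Delta_{\min}>0$, an iteration function $\phi:R^n\times R^n\to R$, and constants

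$$0<c_0\le 1,\qquad 0<c_2<c_1<1,\qquad 0<c_3<1<c_4 .$$

**Algorithm TR.** Iteration $k$ starts from a point $x_k$, a matrix $B_k$ and a radius $\Delta_k$. Let $d_k^*$ denote a minimizer of

$$(SP)\qquad \min_{\|d\|\le\Delta_k} Q_k(d):=f(x_k)+\phi(x_k,d)+\tfrac12 d^TB_kd. \tag{1.2}$$

Find $d_k$ with $\|d_k\|\le\Delta_k$ whose predicted decrease satisfies

$$p_k:=f(x_k)-Q_k(d_k)\ \ge\ c_0\,[f(x_k)-Q_k(d_k^*)]. \tag{1.3}$$

Stop if $p_k=0$. Otherwise put $r_k=[f(x_k)-f(x_k+d_k)]/p_k$ and

$$(x_{k+1},\Delta_{k+1})=\begin{cases}(x_k,\ c_3\Delta_k), & r_k\le c_2,\\ (x_k+d_k,\ \max\{\Delta_{\min},\Delta_k\}), & c_2<r_k\le c_1,\\ (x_k+d_k,\ \max\{\Delta_{\min},c_4\Delta_k\}), & r_k>c_1.\end{cases} \tag{1.4}$$

The iteration is *successful* if $r_k>c_2$. The stopping test printed in [1] is $d_k=0$, and the proof of Proposition 3.2 there extends it to $p_k=0$, where $r_k$ is undefined. Both tests give the same infinite runs.

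As in [1], a point $x$ is *critical* if

$$\psi(x,\Delta):=\sup\{-\phi(x,d):\|d\|\le\Delta\} \tag{1.5}$$

vanishes for some $\Delta>0$.

## 2 Basic assumptions

Write $L_0=\{x: f(x)\le f(x_0)\}$. The hypotheses are those of [1], which come from [2].

**A1.** For each $x$, the function $\phi(x,\cdot)$ is lower semicontinuous and vanishes at $0$.

**A2.** If $x_k$ converges and $d_k\to0$ along an infinite set of indices, then along that set
$$f(x_k+d_k)-f(x_k)\le\phi(x_k,d_k)+o(\|d_k\|).$$

**A3.** For some $\bar\Delta>0$, the function $-\phi(\cdot,d)$ is lower semicontinuous whenever $\|d\|\le\bar\Delta$.

**A4.** $\phi(x,\alpha d)\le\alpha\phi(x,d)$ for $x\in L_0$, $d\in R^n$ and $0\le\alpha\le1$.

**A5.** There is a constant $c_9$ with $\|B_k\|\le c_9$ for all $k$.

**A6.** $L_0$ is bounded.

We use A6 only to ensure that an accumulation point exists.

## 3 The global convergence of Algorithm TR

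Throughout this section we assume A1–A5. By A1, the subproblem has a minimizer, and comparison with $d=0$ gives $p_k\ge0$. Thus $p_k>0$ unless the algorithm stops, and each successful iteration strictly lowers $f$. In particular, $f(x_k)$ is nonincreasing and all iterates lie in $L_0$.

**Lemma 3.1** If $\|v\|\le1$ and $0<t\le\min\{1,\Delta_k\}$, then

$$p_k\ \ge\ c_0t\left[-\phi(x_k,v)-\tfrac12c_9t\right]. \tag{3.1}$$

**Proof.** The step $tv$ is feasible in (1.2), so $p_k\ge c_0[f(x_k)-Q_k(tv)]$. Apply A4 and A5. $\square$

**Proposition 3.2** If Algorithm TR stops at iteration $k$, then $x_k$ is critical.

**Proof.** Put $p_k=0$ in (3.1), divide by $t$ and let $t\downarrow0$. This gives $\phi(x_k,v)\ge0$ for all $\|v\|\le1$, so $\psi(x_k,1)=0$. $\square$

**Theorem 3.3** Suppose that A1–A5 hold and that Algorithm TR generates an infinite sequence $\{x_k\}$. Then all its accumulation points are critical. If A6 also holds, there is at least one accumulation point.

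**Proof.** The last assertion follows from $x_k\in L_0$. Let $\bar x$ be an accumulation point. By monotonicity and continuity, $f(x_k)\ge f(\bar x)$ for all $k$. Suppose that $\bar x$ is not critical. Then there are $v$ and $\gamma>0$ with $\|v\|\le\min\{1,\bar\Delta\}$ and $-\phi(\bar x,v)>2\gamma$.

For each $0<t<\min\{1,\Delta_0,\Delta_{\min}\}$, choose an iterate $y=y(t)$ with

$$\|y-\bar x\|\le t,\qquad f(y)-f(\bar x)\le t^2 .$$

The algorithm first reaches $y$ with radius at least $\min\{\Delta_0,\Delta_{\min}\}>t$. Each unsuccessful iteration at $y$ multiplies the radius by $c_3<1$, and a successful one leaves $y$ for good, since it lowers $f$. Hence there is a **last** index $k=k(t)$ such that

$$x_k=y\quad\text{and}\quad\Delta_k\ge t .$$

For small $t$, A3 gives $-\phi(x_k,v)>2\gamma$, and then (3.1) gives

$$p_k\ge c_0\gamma t. \tag{3.2}$$

Consequently, for small $t$,

$$f(x_k)-f(x_{k+1})\le f(y)-f(\bar x)\le t^2<c_2p_k ,$$

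so iteration $k$ is unsuccessful. Thus $r_k\le c_2$ and $x_{k+1}=y$. The choice of $k$ now forces $c_3\Delta_k=\Delta_{k+1}<t$, whence

$$\|d_k\|\le\Delta_k<t/c_3. \tag{3.3}$$

As all radii are positive, (3.3) shows that $k(t)\to\infty$ when $t\downarrow0$. We may therefore let $t\downarrow0$ through values for which $k(t)$ strictly increases. Along this subsequence $x_k\to\bar x$ and $d_k\to0$. By (3.2), A2, A5 and (3.3),

$$(1-c_2)c_0\gamma t\ \le\ (1-r_k)p_k\ =\ f(x_k+d_k)-Q_k(d_k)\ \le\ o(\|d_k\|)+\tfrac12c_9\|d_k\|^2\ =\ o(t).$$

This is impossible, since $(1-c_2)c_0\gamma>0$. $\square$

**Remark 3.4** Theorem 3.5 of [1] names its hypotheses "Assumption 1 and Assumption 2". Its proof uses A5 and a lemma stated under A1–A6, so we read it as assuming A1–A6. Theorem 3.3 contains that statement in full.

With A1 and A2 alone the statement would be false. Take $n=1$, $f(x)=x^2/2$, $\phi(x,d)=xd$, $x_0=\Delta_0=\Delta_{\min}=1$ and $B_k=2^{k+2}$. Every assumption except A5 holds. The exact steps $d_k=-x_k/B_k$ give $r_k=2-1/B_k>1$, so $x_k$ converges to $\prod_{j\ge0}(1-2^{-j-2})\ge\frac12$. This limit is not critical.

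## 4 Applications

The application in [1] is the convex composite problem

$$(CP)\qquad\min_{x\in R^n} f(x)=h(g(x)), \tag{4.1}$$

with $h:R^m\to R$ convex, $g:R^n\to R^m$ of class $C^1$, and

$$\phi(x,d)=h\big(g(x)+\nabla g(x)^Td\big)-h(g(x)). \tag{4.2}$$

Qi and Sun [2] verified the assumptions on this iteration function. We include the verification for completeness.

**Corollary 4.1** Apply Algorithm TR to (4.1), with the iteration function (4.2) and a bounded sequence $\{B_k\}$. If $\bar x$ is the final iterate of a finite run or an accumulation point of an infinite run, then

$$h\big(g(\bar x)+\nabla g(\bar x)^Td\big)\ge h(g(\bar x))\qquad\text{for all } d\in R^n .$$

**Proof.** A finite convex function on $R^m$ is locally Lipschitzian. Hence $f$ is locally Lipschitzian and $\phi$ is continuous. Moreover, $\phi(x,\cdot)$ is convex and vanishes at $0$. This gives A1, A3 and A4.

If $x_k\to z$ and $d_k\to0$ along a subsequence, continuity of $\nabla g$ yields

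$$g(x_k+d_k)-g(x_k)-\nabla g(x_k)^Td_k=\int_0^1[\nabla g(x_k+sd_k)-\nabla g(x_k)]^Td_k\,ds=o(\|d_k\|).$$

Since $h$ is Lipschitzian near $g(z)$, A2 follows. By Proposition 3.2 and Theorem 3.3, $\bar x$ is critical. Thus $0$ is a local minimizer of the convex function $\phi(\bar x,\cdot)$, and hence a global one. $\square$

## References

[1] H. Zhou, D. Zhang and W. Sun, A trust region algorithm model with radius bounded below for minimization of locally Lipschitzian functions, The First International Symposium on Optimization and Systems Biology (OSB'07), Beijing, 2007, 405–411.

[2] L. Qi and J. Sun, A trust region algorithm for minimization of locally Lipschitzian functions, Mathematical Programming 66 (1994), 25–43.

[3] H. Jiang, M. Fukushima, L. Qi and D. Sun, A trust region method for solving generalized complementarity problems, SIAM Journal on Optimization 8 (1998), 140–157.

[4] A. Friedlander, J. M. Martínez and S. A. Santos, A new trust region algorithm for bound constrained minimization, Applied Mathematics and Optimization 30 (1994), 235–266.

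[5] J. M. Martínez and A. C. Moretti, A trust region method for minimization of nonsmooth functions with linear constraints, Mathematical Programming 76 (1997), 431–449.

[6] C. Christof, J. C. De los Reyes and C. Meyer, A non-smooth trust-region method for locally Lipschitz functions with application to optimization problems constrained by variational inequalities, arXiv:1711.03208.

[7] J. Rieussec and F. Bastin, Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202 (2026).

[8] L. Armijo, Minimization of functions having Lipschitz continuous first partial derivatives, Pacific Journal of Mathematics 16 (1966), 1–3.

[9] R. Fletcher, S. Leyffer and Ph. L. Toint, On the global convergence of a filter-SQP algorithm, SIAM Journal on Optimization 13 (2002), 44–59.
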